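\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\defn}[1]{\textbf{\emph{#1}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Round Train Cars: The Logarithm for Hamming Balls,\\ and the Sharp Constant in Spencer's Theorem for Many Rows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Supporting a train car in every position means hitting every translate of a set. Random pillars do this within a logarithmic factor of the averaging bound. We ask whether that factor is needed for the most familiar set of all, a ball.

We show that every covering of $\{-1,1\}^d$ by Hamming balls of radius $R\le (d-\sqrt d)/2$ has density $\Omega\big((d/(d-2R))^2\big)$. When $d-2R=d^{1/2+o(1)}$, this matches the $O(d)$ density of the random construction up to a factor $d^{o(1)}$. In particular, it determines the size of optimal covering codes within a factor $O(\log d)$ in the polynomial range. It also gives the optimal constant in Spencer's discrepancy theorem when rows greatly outnumber columns. If $m/d\to\infty$ and $\ln(m/d)\le\sqrt d/20$, then the largest discrepancy of an $m\times d$ matrix with entries in $[-1,1]$ is $\sqrt{2d\ln(m/d)}+o(\sqrt d)$.

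In the other direction, we show that long random cars escape the logarithm. If $n$ wheels are placed at random on a car of length $e^{\omega(n)}$, then a $(1+o(1))/n$ fraction of the track suffices.
\end{abstract}

\paragraph{An Objection from the Railway Company.}
A railway company learns from Kuszmaul~\cite{Kus} that a car with $n$ wheels needs pillars under only a $(1+\ln n)/n$ fraction of its track. It also learns that some cars require the logarithm. The company's engineer is unmoved. Those cars were designed by tossing coins, she points out, and hers will have a sensible shape. Hers will be round.

To examine her proposal, let the railway be a finite abelian group $\Gamma$. A \defn{car} is a set $C\subseteq\Gamma$ of $n$ wheels. A set $T$ of \defn{pillars} \defn{supports} the car if it meets every translate of $C$, and its \defn{cost} is $n|T|/|\Gamma|$. On the integers, the cost is $n$ times the density of $T$.

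By averaging, the cost is at least $1$. Cost $1+\ln n$ is always possible: install each pillar with probability $(\ln n)/n$, and then repair each unsupported position. Bounds of this type go back to Lorentz and Newman; see~\cite{BJR} for the history.

\paragraph{The Basic Observation: Round Cars Are a Discrepancy Problem.}
Take $\Gamma=\{-1,1\}^d$, let $C$ be a Hamming ball of radius $R$, and put $\tau=d-2R$. Pillars $v_1,\dots,v_M$ support $C$ exactly when
\begin{equation}\label{eq:cover}
\max_j\ \ip{v_j}{x}\ge\tau\qquad\text{for every }x\in\{-1,1\}^d .
\end{equation}
Such a set of pillars is a \defn{covering code}~\cite{CHLL}. Its cost, usually called its density, is $Mp$, where
\[
p=\Pr[\text{a sum of $d$ independent random signs is at least }\tau].
\]
The optimal cost lies between $1$ and $1+d\ln2$. For fixed $R$ the engineer is right: the optimal cost has recently been shown to tend to $1$ (see~\cite{Liu} and its references).

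For large balls, finding a position at which the car falls means finding signs of small discrepancy. Spencer~\cite{Spe} and Gluskin~\cite{Glu} showed that, for $M\ge 2d$, some $x$ has $|\ip{v_j}{x}|=O(\sqrt{d\ln(M/d)})$ for all $j$. The link to covering radius is well known~\cite{CHLL,Baz}. Unfortunately, the hidden constant ends up in the \emph{exponent} of the bound on $M$.

For example, suppose that $\tau\approx\sqrt{2ad\ln d}$ for a fixed $a>0$. Averaging gives $M\ge d^{a+o(1)}$. Spencer's theorem gives $M\ge d^{1+ca}$ for some constant $c<1$. Random pillars achieve $M\le d^{a+1+o(1)}$. To our knowledge, the correct exponent has not previously been determined. We will see that it is $a+1$.

\paragraph{Paper Outline.}
Section~\ref{sec:main} proves the main result: for $\tau\ge\sqrt d$, a round car has cost $\Omega((d/\tau)^2)$. One can view this as a discrete relative of the Coxeter--Few--Rogers bound for coverings by Euclidean balls~\cite{CFR}. Section~\ref{sec:three} gives three applications, to covering codes, to discrepancy, and to explicit cars on an ordinary straight track. Section~\ref{sec:long} shows that the engineer would have done better to toss coins after all, provided that her car is very long.

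Two gaps remain. For round cars, our upper and lower bounds differ by a factor of order $\tau^2/d$, so the lower bound is only a constant when $\tau$ is proportional to $d$. For long random cars, we prove only an upper bound.

\section{A Lower Bound for Round Cars}\label{sec:main}

We look for an unsupported position by walking through the solid cube, refusing to move closer to any pillar that is about to come within reach. This is the edge walk of Lovett and Meka~\cite{LM}, which followed Bansal's random-walk approach to discrepancy~\cite{Ban}.

The usual analysis runs the walk until half of the coordinates are signs and then starts again, losing a constant factor in the discrepancy. We instead use a clock on which every inner product gains variance at rate at most $1$. On this clock, the walk turns almost all of its $N$ coordinates into signs by time only slightly more than $N$. The inner products therefore have the same tails as under independent signs, up to a constant factor. The usual analysis is needed only for the last few coordinates, where its loss is affordable.

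Until the end of the section, assume that $\sqrt d\le\tau\le d/2$ and $\tau\equiv d\pmod 2$. Define
\[
\beta=\operatorname{artanh}(\tau/d),\qquad \ell=\beta^{-2},\qquad N=\min\{d,\lfloor\ell^2\rfloor\},\qquad Q=N+20\ell .
\]
Since $\tau/d\le\beta\le4\tau/(3d)<1$, we have
\[
\tfrac9{16}(d/\tau)^2\le\ell\le(d/\tau)^2\le d\le\tau^2 .
\]
Assume also that $\ell\ge20$. All implied constants in this section are absolute.

\subsection{A Tail Estimate}

We will choose $d-N$ coordinates at random and walk on the other $N$. The next lemma compares the resulting tails with $p$.

\begin{lem}\label{lem:tail}
Let $Z_t$ be the sum of $d-N$ independent random signs and an independent centered Gaussian of variance $t$. For $0\le t\le Q$ and $h\ge0$,
\[
\Pr[Z_t\ge\tau-h]=O\big(p\,e^{\beta h}\,e^{(t-N)/(4\ell)}\big).
\]
\end{lem}

\begin{proof}
For a random variable $Z$, let $\E_\beta$ denote expectation under its law tilted by $e^{\beta Z}$. Let $\omega$ be the supremum of the tilted probabilities of intervals of length $1/\beta$. Cutting $[u,\infty)$ into such intervals gives
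\begin{equation}\label{eq:tilt}
\Pr[Z\ge u]=\E[e^{\beta Z}]\;\E_\beta[e^{-\beta Z}\mathbf 1_{Z\ge u}]\le 2\omega\, e^{-\beta u}\,\E[e^{\beta Z}].
\end{equation}

First let $Z$ be a sum of $d$ signs. After tilting, the signs are independent, each is $+1$ with probability in $[1/2,3/4]$, and their sum has mean $\tau$. By Stirling's formula, every value has tilted probability $O(1/\sqrt d)$, and every value of the correct parity within $\sqrt d$ of $\tau$ has tilted probability $\Omega(1/\sqrt d)$. Since $1\le1/\beta\le\sqrt d$, the interval $[\tau,\tau+1/\beta]$ contains $\Theta(1/\beta)$ such values. The equality and the inequality in~\eqref{eq:tilt} therefore give
\begin{equation}\label{eq:p}
p=\Theta\left(\frac{e^{-\beta\tau}\cosh^d\beta}{\beta\sqrt d}\right).
\end{equation}

Now let $Z=Z_t$. Since $\ln\cosh\beta\ge\beta^2/2-\beta^4/12$ and $\beta^4N\le1$,
\[
\E[e^{\beta Z_t}]=(\cosh\beta)^{d-N}e^{\beta^2t/2}=O\big(e^{(t-N)/(2\ell)}\cosh^d\beta\big).
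\]
By~\eqref{eq:tilt} and~\eqref{eq:p}, it suffices to check that $\omega\, e^{(t-N)/(4\ell)}=O(1/(\beta\sqrt d))$.

Suppose that $d-N+t\ge d/2$. Then either there are at least $d/4$ signs, or the Gaussian has variance at least $d/4$. In both cases $\omega=O(1/(\beta\sqrt d))$, while $e^{(t-N)/(4\ell)}\le e^5$.

Otherwise $N-t>d/2$. Then $\omega\le1$ and $e^{(t-N)/(4\ell)}\le e^{-\beta^2d/8}=O(1/(\beta\sqrt d))$.
\end{proof}

\subsection{Rounding the Last Few Coordinates}

We use the following theorem. The published version obtains $|x_i|\ge1-\delta$ for an arbitrary $\delta>0$, and the form below follows by compactness.

\begin{thm}[Lovett and Meka~\cite{LM}]\label{thm:LM}
Let $w_1,\dots,w_M\in\mathbb R^s$ and $y\in[-1,1]^s$. Suppose that $c_1,\dots,c_M\ge0$ satisfy $\sum_j e^{-c_j^2/16}\le s/16$. Then there is an $x\in[-1,1]^s$, with at least $s/2$ coordinates in $\{-1,1\}$, such that $|\ip{w_j}{x-y}|\le c_j\|w_j\|_2$ for every $j$.
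\end{thm}

Call a coordinate \defn{alive} if it lies in $(-1,1)$. Iterating Theorem~\ref{thm:LM} in the standard way removes all of the alive coordinates.

\begin{lem}\label{lem:round}
There is an absolute constant $C_0\ge1$ with the following property. Let $w_1,\dots,w_M$ and $y$ lie in $[-1,1]^N$. Suppose that $y$ has at most $r$ alive coordinates, and that $u_1,\dots,u_M\ge0$ satisfy $\sum_je^{-u_j^2/16}\le r$. Then some $x\in\{-1,1\}^N$ satisfies
\[
|\ip{w_j}{x-y}|\le C_0(u_j+1)\sqrt r\qquad\text{for every }j .
\]
\end{lem}

\begin{proof}
As long as $s\ge1$ coordinates are alive, apply Theorem~\ref{thm:LM} to them with $c_j=u_j+4\sqrt{\ln(16r/s)}$. This is allowed because $\sum_j e^{-c_j^2/16}\le r\cdot s/(16r)$. The $j$th inner product moves by at most $c_j\sqrt s$, which is an increasing function of $s\le r$. In round $k=0,1,\dots$ we have $s\le2^{-k}r$, so the total movement is at most
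\[
\sqrt r\,\sum_{k\ge0}2^{-k/2}\Big(u_j+4\sqrt{(k+4)\ln2}\Big). \qedhere
\]
\end{proof}

Fix $\gamma=(20C_0)^{-2}$.

\subsection{A Walk to an Unsupported Position}

Let $v_1,\dots,v_M\in\{-1,1\}^d$ satisfy $Mp\le\varepsilon\ell$, where $\varepsilon>0$ is a sufficiently small absolute constant. We will show that~\eqref{eq:cover} fails.

\paragraph{The walk.}
Choose the first $d-N$ coordinates to be independent random signs. The last $N$ coordinates form a vector $X_t\in[-1,1]^N$, which starts at $X_0=0$. Let $S_j(t)$ be the inner product of $v_j$ with the resulting point of $[-1,1]^d$, and let $w_j$ consist of the last $N$ coordinates of $v_j$. Pillar $j$ is \defn{frozen} once
\[
S_j(t)\ge b:=\tau-\tfrac12\sqrt\ell .
\]
Let $A_t$ be the number of alive coordinates, and let $F_t$ be the number of frozen pillars. Let $P_t$ be the orthogonal projection of $\mathbb R^N$ onto the space of vectors that are supported on the alive coordinates and are orthogonal to $w_j$ for every frozen $j$. Thus $\operatorname{rank}P_t\ge A_t-F_t$.

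With $W_t$ a standard Brownian motion in $\mathbb R^N$, run
\[
dX_t=A_t^{-1/2}P_t\,dW_t .
\]
Stop at the first time $\sigma$ at which $A_t\le\gamma\ell$ or $t=Q$, and keep everything constant afterwards. The coefficients change at most $N+M$ times, so the process is a finite concatenation of stopped Brownian motions in subspaces. It stays in the cube, and a frozen inner product never moves again.

\paragraph{Few pillars come close.}
The projection $P_t$ sees only alive coordinates, so $\|P_tw_j\|_2^2\le A_t$. Hence, given the initial signs, $S_j$ is a continuous martingale whose quadratic variation at time $t$ is at most $t$. By the Dambis--Dubins--Schwarz theorem~\cite{RY}, it is a Brownian motion started at $S_j(0)$ and run for that much time. The reflection principle and Lemma~\ref{lem:tail} now give, for $t\le Q$ and $h\ge0$,
\begin{equation}\label{eq:hit}
\Pr\Big[\max_{t'\le t}S_j(t')\ge\tau-h\Big]\le2\Pr[Z_t\ge\tau-h]=O\big(p\,e^{\beta h}e^{(t-N)/(4\ell)}\big).
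\end{equation}
Taking $h=\frac12\sqrt\ell$, so that $\beta h=\frac12$, and summing over $j$ yields
\begin{equation}\label{eq:frozen}
\E[F_t]=O\big(\varepsilon\ell\, e^{(t-N)/(4\ell)}\big).
\end{equation}

\paragraph{The walk makes progress.}
By It\^o's formula,
\begin{equation}\label{eq:ito}
N\ \ge\ \|X_\sigma\|_2^2\ =\ Y+\int_0^\sigma\frac{\operatorname{rank}P_t}{A_t}\,dt\ \ge\ Y+\sigma-\frac1{\gamma\ell}\int_0^QF_t\,dt,
\end{equation}
where $Y=2\int_0^\sigma\ip{X_t}{dX_t}$. Since $\|P_tX_t\|_2^2\le A_t$, we have $\E[Y^2]\le4Q\le8\ell^2$.

\paragraph{Four bad events.}
Let $h_j=\tau-S_j(\sigma)$ be the final clearance of pillar $j$. Consider the following events.
\begin{enumerate}
\item \emph{Some pillar is frozen at time $0$.} If $N=d$, this is impossible, because $S_j(0)=0<b$. Otherwise $N\ge\ell^2/2$, and~\eqref{eq:frozen} bounds the probability by $O(\varepsilon\ell e^{-\ell/8})=O(\varepsilon)$.
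\item \emph{$|Y|\ge19\ell$.} This has probability at most $8/361$.
\item \emph{$\int_0^QF_t\,dt\ge\gamma\ell^2$.} By~\eqref{eq:frozen}, the integral has expectation $O(\varepsilon\ell^2)$. The probability is therefore $O(\varepsilon)$.
\item \emph{$\sum_{j:\,h_j\ge0}e^{-2\beta h_j}>\gamma\ell$.} By~\eqref{eq:hit} with $t=Q$, the sum has expectation at most
\[
\sum_j\int_0^\infty2\beta e^{-2\beta h}\Pr[h_j\le h]\,dh=O(Mp)=O(\varepsilon\ell).
\]
The probability is again $O(\varepsilon)$.
\end{enumerate}
For small enough $\varepsilon$, there is an outcome in which none of these events occurs. Fix one.

\paragraph{The car falls.}
Since events 2 and 3 fail, \eqref{eq:ito} gives $\sigma<N+20\ell=Q$. So the walk stopped because at most $\gamma\ell$ coordinates were alive. Since event 1 fails, every $S_j(\sigma)$ is at most $b$. Thus $y_j:=\beta h_j\ge\frac12$ for every $j$.

Set $u_j=\sqrt{32y_j}$. Then $u_j+1\le10y_j$. Since event 4 fails, we also have $\sum_je^{-u_j^2/16}=\sum_j e^{-2\beta h_j}\le\gamma\ell$. Lemma~\ref{lem:round} rounds $X_\sigma$ to a sign vector while moving the $j$th inner product by at most
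\[
10C_0\,y_j\sqrt{\gamma\ell}=\tfrac12y_j\sqrt\ell=\tfrac12h_j .
\]
The resulting $x\in\{-1,1\}^d$ has $\ip{v_j}{x}<\tau$ for every $j$, so~\eqref{eq:cover} fails.

\paragraph{The remaining cases.}
If $\tau>d/2$ or $\ell<20$, then $(d/\tau)^2=O(1)$, and the averaging bound $Mp\ge1$ is already enough.

The walk and the rounding used only that the entries of $w_j$ lie in $[-1,1]$. If $\tau\le\frac12d^{3/4}$, then $\ell\ge2\sqrt d$, so $N=d$ and $w_j=v_j$. In this range the argument therefore allows real entries. (The excluded case $\ell<20$ forces $d<100$, where $Mp\ge2^{-d}$ suffices.) We have proved our main theorem.

\begin{thm}\label{thm:main}
There is an absolute constant $c>0$ such that the following holds. Let $\sqrt d\le\tau\le d$ with $\tau\equiv d\pmod2$. If $v_1,\dots,v_M\in\{-1,1\}^d$ satisfy~\eqref{eq:cover}, then
\[
Mp\ \ge\ c\,(d/\tau)^2 .
\]
When $\tau\le\frac12d^{3/4}$, the same conclusion holds for $v_1,\dots,v_M\in[-1,1]^d$.
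\end{thm}

\section{Three Applications}\label{sec:three}

Write $\tau=\lambda\sqrt d$. A Taylor expansion gives $\beta\tau-d\ln\cosh\beta=\lambda^2/2+O(\lambda^4/d)$, so~\eqref{eq:p} becomes the familiar estimate
\begin{equation}\label{eq:gauss}
p=\Theta\big(\lambda^{-1}e^{-\lambda^2/2}\big)\qquad\text{for }1\le\lambda\le\tfrac12d^{1/4}.
\end{equation}

\subsection{The Size of Covering Codes}

Let $K(d,R)$ be the least size of a binary code of length $d$ and covering radius at most $R$. Random pillars give $K(d,R)\le(1+d\ln2)/p$. Theorem~\ref{thm:main} gives $K(d,R)\ge cd/(\lambda^2p)$. Substituting~\eqref{eq:gauss}, we obtain the following.

\begin{thm}\label{thm:codes}
If $d-2R=\lambda\sqrt d$ with $1\le\lambda\le\frac12d^{1/4}$, then
\[
\Omega\big(\lambda^{-1}\,d\,e^{\lambda^2/2}\big)\ \le\ K(d,R)\ \le\ O\big(\lambda\, d\,e^{\lambda^2/2}\big).
\]
In particular, for fixed $a>0$ and $d-2R=\sqrt{2ad\ln d}+O(1)$, the number $K(d,R)$ is within a factor $O_a(\sqrt{\ln d})$ of $d^{a+1}$.
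\end{thm}

\subsection{The Constant in Spencer's Theorem}

Let $D(m,d)$ be the maximum of $\min_{x\in\{-1,1\}^d}\|Ax\|_\infty$ over all $m\times d$ matrices $A$ with entries in $[-1,1]$. Random signs give $D(m,d)\le\sqrt{2d\ln(2m)}$. Spencer's theorem replaces $m$ by $m/d$ at the price of a larger leading constant; see~\cite{PV} for work on that constant. We show that, when $m/d$ is large, there is no price.

Put $L=\ln(m/d)$. Suppose that $L_0\le L\le\sqrt d/20$, where $L_0$ is a large constant.

For the upper bound, use the rows of $A$ and their negatives as $2m$ pillars. Take $\lambda^2=2L+2\ln L$, and round $\lambda\sqrt d$ up to an integer $\tau$ of the correct parity. Then $\tau\le\frac12d^{3/4}$. By~\eqref{eq:gauss}, $2mp=O(dL^{-3/2})$, whereas $(d/\tau)^2=\Omega(d/L)$. Theorem~\ref{thm:main} shows that~\eqref{eq:cover} fails, so some $x$ has $\|Ax\|_\infty<\tau$.

For the lower bound, take $\lambda^2=2L-2\ln L$, and round down instead. By Theorem~\ref{thm:codes}, some $O(m/\sqrt L)\le m$ sign vectors satisfy~\eqref{eq:cover}. Using them as rows, with repetitions if necessary, gives $D(m,d)\ge\tau$.

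\begin{thm}\label{thm:spencer}
There is an absolute constant $L_0$ such that, if $L=\ln(m/d)$ satisfies $L_0\le L\le\sqrt d/20$, then
\[
D(m,d)=\sqrt{2d\ln(m/d)}+O\left(\sqrt d\cdot\frac{\ln L}{\sqrt L}\right).
\]
\end{thm}

\subsection{An Explicit Car on a Straight Track}

A round car can also be unrolled onto the integers. Fix an integer $a\ge1$, let $d$ be large, and choose $\tau=\sqrt{2ad\ln d}+O(1)$ of the correct parity. Set $B=2d^{a+3}$ and $f=B^d$. For an integer $y$ and $1\le i\le d$, let $s_i(y)=1$ if the $i$th least significant base-$B$ digit of $y\bmod f$ is less than $B/2$, and let $s_i(y)=-1$ otherwise. The car is
\[
C=\Big\{y\in\{0,\dots,f-1\}:\ \sum_{i=1}^ds_i(y)\ge\tau\Big\}.
\]
It has $n=pf$ wheels.

Take a track that meets every integer translate of $C$. Let $T$ be its set of pillars in some stretch of $2f$ feet. The stretch contains translates $C+k$ for $f$ consecutive values of $k$. By periodicity, for \emph{every} integer $k$ there is a $t\in T$ with $\sum_is_i(t-k)\ge\tau$.

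We claim that $|T|p=\Omega_a(d/\ln d)$. We may assume that $|T|\le d/p$, and then $2d|T|/B<1$ by~\eqref{eq:gauss}. A union bound gives a $k_0$ such that no digit of any $(t-k_0)\bmod f$, for $t\in T$, equals $B/2-1$ or $B-1$.

For $I\subseteq\{1,\dots,d\}$, consider the position $k=k_0-\sum_{i\in I}B^i/2$. Passing from $t-k_0$ to $t-k$ adds $B/2$ to each digit in $I$. Every carry is at most $1$, and by the choice of $k_0$ a carry cannot push a digit into the other half of its range. So $s_i(t-k)=-s_i(t-k_0)$ exactly when $i\in I$.

It follows that the vectors $(s_i(t-k_0))_{i\le d}$, for $t\in T$, satisfy~\eqref{eq:cover}. Theorem~\ref{thm:main} proves the claim. Finally, $\ln n=\Theta_a(d\ln d)$, which gives the following.

\begin{thm}
For each fixed integer $a\ge1$, the explicit car $C$ has $n$ wheels and length $n(\ln n)^{a+o(1)}$, and every track that supports it has cost $\Omega_a\big(\ln n/(\ln\ln n)^2\big)$.
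\end{thm}

\section{Long Random Cars Need Less Track}\label{sec:long}

Now place $n$ wheels uniformly at random in $\{1,\dots,f\}$. For cyclic groups, Bollob\'as, Janson and Riordan~\cite{BJR} showed that a random set has cost $(1+o(1))\ln n$ when the order is $\omega(n)$ and $n^{1+o(1)}$, and cost $1+o(1)$ when the order grows sufficiently fast. They asked what happens in between~\cite[Remark 4.2]{BJR}. We give an upper bound by wrapping the car around a circle in many ways, one of which happens to spread out the wheels.

\paragraph{The chance that points are well spread.}
For $\kappa>1$, let $\varphi$ be the probability density on $[0,\kappa]$ that is proportional to $e^{-\alpha t}$, with $\alpha\in\mathbb R$ chosen so that the mean is $1$. Let $h$ be its entropy, and define $I(\kappa)=1-h$.

The gaps between $n$ random points on a circle of length $n$ are uniform on the simplex $\{g\ge0:\sum_ig_i=n\}$. In the coordinates $g_1,\dots,g_{n-1}$, this simplex has volume $n^{n-1}/(n-1)!\le e^n$. On the part where every $g_i\le\kappa$, we have $\prod_i\varphi(g_i)=e^{-nh}$. That part therefore has volume $e^{nh}\varphi^{*n}(n)$.

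The convolution $\varphi^{*n}$ is log-concave, with mean $n$ and variance $O(n)$. A log-concave density with standard deviation $s$ is at least $1/(8s)$ at its mean~\cite{LV}. Hence
\begin{equation}\label{eq:gaps}
\Pr[\text{every gap is at most }\kappa]=\Omega\big(n^{-1/2}e^{-nI(\kappa)}\big).
\end{equation}

We also need that $I(\kappa)\le(1+o(1))e^{-\kappa}$ as $\kappa\to\infty$. Condition a standard exponential variable to be at most $\kappa'$, and divide it by its new mean $\mu$. The result has mean $1$, is at most $\kappa'/\mu=\kappa'+o(1)$, and has entropy
\[
\mu-\ln\mu+\ln(1-e^{-\kappa'})\ge1+\ln(1-e^{-\kappa'}).
\]
The bound follows because $\varphi$ maximizes entropy among densities on $[0,\kappa]$ with mean $1$.

\paragraph{Many nearly independent attempts.}
Suppose that $\ln f\ge nI(\kappa)+16\ln n$, with $n$ large. Choose a prime $q$ between $f/(2n^2)$ and $f/n^2$. Up to total variation distance $O(1/n)$, the wheel positions $c_1,\dots,c_n$, listed in random order, are independent and uniform modulo $q$.

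Cut $\mathbb R/\mathbb Z$ into $n^2$ equal arcs. Call a sequence of $n$ arcs \defn{good} if it contains a sequence of points whose gaps are all at most $\kappa/n$. The fraction $\pi$ of good sequences is at least the probability in~\eqref{eq:gaps}. Let $E_a$ be the event that the points $ac_1/q,\dots,ac_n/q$ land in a good sequence of arcs.

Put $H=n^6<q$. Greedily choose a set $\Theta$ of nonzero residues so that no two distinct $a,a'\in\Theta$ satisfy $ka+k'a'\equiv0\pmod q$ with $0<\max(|k|,|k'|)\le H$. Each choice rules out at most $4H^2$ residues. So $|\Theta|\ge(q-1)/(4H^2)$, and hence $|\Theta|\pi=\Omega(n)$.

For distinct $a,a'\in\Theta$ and a uniform residue $c$, every nontrivial Fourier coefficient of the law of $(ac/q,a'c/q)$ vanishes up to frequency $H$. The Erd\H{o}s--Tur\'an--Koksma inequality~\cite{KN} says that the probability of each box is then its area plus $O(1/H)$. Each pair of arcs thus has probability $n^{-4}(1+O(n^{-2}))$. Multiplying over the wheels,
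\[
\Pr[E_a]=(1+O(1/n))\,\pi,\qquad \Pr[E_a\cap E_{a'}]=(1+O(1/n))\,\pi^2 .
\]
By Chebyshev's inequality, some $E_a$ occurs with probability $1-O(1/n)$.

\paragraph{Building the track.}
When $E_a$ occurs, all gaps between the points $ac_i/q$ are at most $\delta=\kappa/n+2/n^2$. Install a pillar at $t$ whenever the fractional part of $at/q$ lies in $[0,\delta]$. Moving the car rotates the $n$ points, and one of them always lies in this arc. So the track supports the car, and its density is at most $\delta+1/q$.

\begin{thm}
Let $\kappa>1$ and $\ln f\ge nI(\kappa)+16\ln n$. With probability $1-O(1/n)$, a random $n$-element subset of $\{1,\dots,f\}$ is supported by a periodic track of cost at most $\kappa+3/n$. In particular, with high probability as $n\to\infty$, the optimal cost is at most
\[
\ln\frac{n}{\ln f}+o(1)\qquad\text{if }\ \omega(\ln n)\le\ln f\le o(n),
\]
and it is $1+o(1)$ if $\ln f=\omega(n)$.
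\end{thm}

\end{document}
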